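\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{Nonlocal Scores for Three-Dimensional Ferromagnets:\\
Hidden Links, Slow Posterior Sampling, and the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score network with a bounded receptive field can be accurate only if the
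score at one pixel depends weakly on distant pixels. Ferromagnetic Markov
fields are a natural class in which to expect this at every temperature.
Noisy observation cannot increase their correlations on average, and it
removes ordinary long-range order by revealing the phase. We ask whether the
score of a ferromagnet is therefore local at every fixed noise level.

We show that the answer is no in dimension three and higher. At one fixed
temperature we construct nearest-neighbour Ising models on subsets of $\Z^3$,
with uniformly bounded external field, whose score at one site depends by a
fixed amount on an arbitrarily distant site. The same models work for every
pixelwise forward process, including nonlinear drifts and masking, once the
noise exceeds a fixed level. The construction rests on a hierarchical link
that couples two spins over any distance, while the noisy image of the whole
link says almost nothing about them. Networks of such links give posteriors
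on which the Gibbs sampler needs $\exp(c|V|^{1/7})$ steps for typical data,
where $|V|$ is the number of sites. A short entropy argument rules out
nonlocal denoisers in the plane, so the dimension three is optimal.
\end{abstract}

\noindent\textbf{Keywords}: Score-based models, Local denoisers, Ising model,
Markov length, Gibbs sampler

%==========================================================
\section{Introduction}\label{sec:intro}
%==========================================================

A diffusion model generates data by running a noising process backward, and
the backward drift is determined by the score $\nabla\log u$ of the noisy
density. When each pixel is noised separately with drift $f$, this density
solves the Fokker--Planck equation
\begin{equation}\label{eq:fp}
 \partial_\tau u-\Delta u=-\sum_v\partial_{y_v}\bigl(f(y_v,\tau)\,u\bigr).
\end{equation}
Bai, Du, Lai and Jia~\cite{Bai2026} ask whether sampling can be based on local
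information, and derive heat-ball identities for $u$ and its score. Those
identities are local in state space. The authors point out that locality among
pixels is a different matter, which needs further structure, and they leave it
open.

The obvious structure is a Markov property of the data. Noise destroys the
exact Markov property, so something more is required. Gottwald, Liu, Marzouk,
Reich and Tong~\cite{Gottwald2025} prove exponential locality of the score for
smooth, strongly log-concave Markov fields, and expect similar behaviour
beyond that class. Hu, Liu, Zhang and Gao~\cite{Hu2025} show that local
denoisers suffice whenever the noisy law has a finite Markov length, meaning
that its conditional mutual information decays exponentially with distance.

Among data that are not log-concave, ferromagnets look especially favourable,
for two reasons. First, by the FKG inequality, Gaussian observation cannot
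increase the expected influence of a boundary; see El Alaoui, Eldan, Gheissari
and Piana~\cite{AEGP2026}. Second, if $Y=X+\sigma G$ with $G$ standard
Gaussian, comparison with the estimator $Y$ gives
$\E\Cov(X\mid Y)\preceq\sigma^2I$ at every temperature. A large set of spins
that fluctuate together, such as an ordered region or a thick wire, is simply
read off from the data. One may therefore expect that, at a fixed noise level,
the receptive field needed for a ferromagnet is controlled by the noise and by
the size of the interactions.

We prove that this expectation is wrong in $\Z^3$
(Theorem~\ref{thm:main}). There are nearest-neighbour Ising models, with one
fixed coupling and a bounded field, in which two arbitrarily distant spins
remain strongly correlated given noisy observations of all the others. No
score model that ignores one of the two pixels is accurate at the other, and
the Markov length is unbounded throughout a range of noise levels. The same
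mechanism makes the Gibbs sampler for the posterior stretched-exponentially
slow on typical data (Theorem~\ref{thm:slow}). In $\Z^2$, by contrast,
denoisers are uniformly local (Proposition~\ref{prop:plane}).

The construction is recursive. A link joins two spins by $n$ parallel strands,
and each strand is a series of about $L$ shorter links. A strand switches on
as a unit, with a small probability $\lambda$, and essentially only when both
end spins are on. The coupling between the ends is then of order $n\lambda$,
which is linear in $\lambda$. The information that passes from one level of
the recursion to the next is multiplied by about $n\lambda^2L$, which is
quadratic. So a link can be both strong and hidden when $n$ is somewhat larger
than $L$. In $\Z^d$ there is room for about $L^{d-1}$ strands, and this
suggests the threshold $d=3$. The main obstacle is geometric. The naive
recursion grows exponentially near the ends of each link and fits in no
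lattice. We repair it by inserting shorter links that spread out the nested
ends, while keeping the number of pieces in a strand bounded.

The main contribution is the three-dimensional construction and its two
consequences; the planar estimate is included to show that the dimension
cannot be lowered. The examples have designed domains and inhomogeneous
fields, and the required noise level is a very large constant. They show that
the Markov property, ferromagnetism and bounded interactions together do not
imply locality. We make no claim about the translation-invariant Ising model
or about natural images.

Section~\ref{sec:setup} states the results. Section~\ref{sec:links} builds the
links and places them in $\Z^3$, and Section~\ref{sec:analysis} proves that
they are strong and hidden. Sections~\ref{sec:score} and~\ref{sec:gibbs} treat
scores and posterior sampling. The appendices contain a routing lemma and the
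planar estimate.

\paragraph{Other related work.}
The Markov length is due to Sang and Hsieh~\cite{SangHsieh2025}, who found
that it diverges at the decoding threshold of the toric code. Its divergence
in diffusion models is related to symmetry breaking and speciation
in~\cite{Zhang2026,Liu2026}; the first of these papers also reviews locality
at high temperature and at weak noise. The role of posterior correlation decay
for local models is studied in~\cite{Xi2026,Masked2026}. Noisy Ising measures
can lose the Gibbs property through exceptional configurations~\cite{EFHR2002},
whereas our statements concern typical ones. We know of no earlier lattice
ferromagnet with bounded interactions whose score was shown to be nonlocal for
typical data at a fixed noise level.

Several ingredients have classical sources. The gap between a linear and a
quadratic effect underlies the difference between reconstruction and robust
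reconstruction on trees~\cite{Mossel2001,JansonMossel2004}, and
Proposition~\ref{prop:hidden} is a contraction argument of that kind. The
series--parallel recursion modifies the diamond hierarchical
lattice~\cite{BerkerOstlund1979}. The treatment of the ends borrows from
finger search trees~\cite{GMPR1977}. Imposing order constraints by
ferromagnetic couplings and fields follows~\cite{GoldbergJerrum2007}, and
routing of bounded-degree networks in three dimensions goes back
to~\cite{KolmogorovBarzdin1967}.

%==========================================================
\section{Problem setup and main results}\label{sec:setup}
%==========================================================

Let $V\subset\Z^d$ be finite. Distances are in the $\ell^\infty$ norm, and
$B_R(v)$ is the set of sites of $V$ within distance $R$ of $v$. The data
$X\in\{0,1\}^V$ follow the Ising law
\begin{equation}\label{eq:ising}
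 \mu(x)\propto\exp\Bigl(-\beta\sum_{v\sim v'}\one\{x_v\ne x_{v'}\}
 +\sum_vh_vx_v\Bigr),\qquad\beta\ge0,
\end{equation}
where the first sum runs over all nearest-neighbour pairs in $V$.

A \emph{channel} is a pair of probability densities $q_0,q_1$ with respect to
a common measure. Given $X$, the observations $Y_v$ are independent with
densities $q_{X_v}$. The \emph{signal} of the channel is
\[
 \kappa:=\tfrac12\int|q_1-q_0|,
\]
and the \emph{denoiser} is $m_v(Y):=\E[X_v\mid Y]$. The masking channel, which
reveals each spin with probability $\kappa$ and otherwise returns a blank, has
signal $\kappa$.

\paragraph{Diffusion channels.}
Let $\dd Y_v=f(Y_v,\tau)\,\dd\tau+\sqrt2\,\dd W_v$ with $Y_v(0)=X_v$, where
$f$ is smooth with bounded spatial derivatives. At time $\tau>0$ this is a
channel with distinct, smooth, positive densities. The density
$u(y)=\sum_x\mu(x)\prod_vq_{x_v}(y_v)$ of $Y$ solves~\eqref{eq:fp}, and its
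score is
\begin{equation}\label{eq:score}
 s_v(y)=\partial_{y_v}\log u(y)=(\log q_0)'(y_v)+\ell'(y_v)\,m_v(y),
 \qquad\ell:=\log(q_1/q_0).
\end{equation}
For a linear drift, $\ell'$ is a nonzero constant. If $\partial_yf\le0$,
reflection coupling gives $\kappa\le(4\pi\tau)^{-1/2}$. For such drifts, linear
or not, the condition $\kappa\le\kappa_0$ below holds at all times after a
fixed one.

\begin{theorem}[Nonlocal score]\label{thm:main}
There are constants $\beta,\kappa_0,C>0$ with the following property. For
every $R\ge1$ there are a connected set $V\subset\Z^3$ with $|V|\le CR^{9/4}$,
a field with $|h_v|\le8\beta$, and sites $a,b\in V$ at distance at least $R$
such that, for every channel with $\kappa\le\kappa_0$,
\begin{equation}\label{eq:main}
 \PP\Bigl(\Cov\bigl(X_a,X_b\mid Y_{V\setminus\{a,b\}}\bigr)\ge0.15\Bigr)\ge0.9 .
\end{equation}
Moreover, the following hold for every measurable function $F$.
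\begin{enumerate}
\item[(a)] \textbf{Denoiser.}
$\E\bigl|m_a(Y)-F(Y_{V\setminus\{b\}})\bigr|^2\ge\kappa^2/26$.
\item[(b)] \textbf{Score.} For a diffusion channel,
\[
 \E\bigl|s_a(Y)-F(Y_{V\setminus\{b\}})\bigr|^2\ \ge\
 \frac{\kappa^2}{13}\int_\R(\ell')^2\,\frac{\min(q_0,q_1)^2}{\max(q_0,q_1)}\,\dd y\ >\ 0 .
\]
\item[(c)] \textbf{Conditional mutual information.}
$I\bigl(Y_a;Y_b\mid Y_{V\setminus\{a,b\}}\bigr)\ge\kappa^4/25$.
\end{enumerate}
\end{theorem}

None of the lower bounds depends on $R$. The largest possible covariance of
two $\{0,1\}$-valued variables is $0.25$.

\begin{theorem}[Slow posterior sampling]\label{thm:slow}
The constants $\beta,\kappa_0$ can be chosen so that the following also holds,
for some $c>0$. There are arbitrarily large connected sets $V\subset\Z^3$ and
fields with $|h_v|\le8\beta$ such that, for every channel with
$\kappa\le\kappa_0$, with probability at least $1-\exp(-c|V|^{1/7})$ over $Y$,
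the single-site Gibbs sampler for the law of $X$ given $Y$ has mixing time at
least $\exp(c|V|^{1/7})$.
\end{theorem}

\begin{proposition}[The plane]\label{prop:plane}
There is an absolute constant $C$ such that, for every finite
$V\subset\Z^2$, every $\beta\ge0$, every field, every channel with $\kappa>0$,
every $v\in V$ and every $R\ge2$,
\[
 \E\bigl|m_v(Y)-\E[X_v\mid Y_{B_R(v)}]\bigr|\le\frac{C(1+\beta)^2}{\kappa^2\log R}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:plane}; we have not tried to optimize the
rate. Since $\Z\subset\Z^2$ and $\Z^3\subset\Z^d$ for $d\ge3$,
Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:plane} give a dichotomy.

\begin{corollary}[Critical dimension]\label{cor:dichotomy}
Let $e_d(R)$ be the supremum of $\E|m_v(Y)-\E[X_v\mid Y_{B_R(v)}]|^2$ over
finite $V\subset\Z^d$, sites $v\in V$ and fields bounded by $H$. Then
$e_d(R)\to0$ as $R\to\infty$, for all $\beta$, all $H$ and all channels with
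$\kappa>0$, if and only if $d\le2$.
\end{corollary}

%==========================================================
\section{The link hierarchy}\label{sec:links}
%==========================================================

We define the links as abstract graphs, embed them in $\Z^3$, and then choose
the field. Fix an integer $Q$ and set
\begin{equation}\label{eq:param}
 L=Q^5,\qquad A=Q^3,\qquad n=A^2,\qquad K=20\log Q,\qquad\lambda=6K/n .
\end{equation}
Since $n\lambda^2L=36K^2/Q$, we can take $Q$ so large that
\begin{equation}\label{eq:Qlarge}
 K\ge108,\qquad 384\,n\lambda^2L\le1 .
\end{equation}
The order of choices matters. All geometric constants depend only on $Q$. We
choose $\beta$ after them, and $\kappa_0$ last.

\subsection{Links}

For integers $k,i,j\ge0$ we define a graph $\Gamma(k;i,j)$ of \emph{level} $k$
with a left and a right terminal. At level $0$ it is a single edge. For
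$k\ge1$ it consists of $n$ parallel \emph{strands} between the terminals. Each
strand is the following series of $L+4$ pieces:
\begin{equation}\label{eq:strand}
\begin{gathered}
 \text{an edge},\quad\Gamma\bigl(\min(2i,k-1);0,0\bigr),\quad\Gamma(k-1;i+1,0),\\
 L-2\text{ copies of }\Gamma(k-1;0,0),\\
 \Gamma(k-1;0,j+1),\quad\Gamma\bigl(\min(2j,k-1);0,0\bigr),\quad\text{an edge}.
\end{gathered}
\end{equation}
The first and last pieces are the \emph{gates}, and the pieces next to them
are the \emph{leads}. A \emph{link} is any copy of a graph of level at least
$1$ that occurs in the recursion. The pieces of level at least $1$ in its
strands are its \emph{sublinks}. A vertex of a link is \emph{interior} if it
is not one of the two terminals. Because of the gates, both terminals of a
sublink are interior to its parent.

All left-to-right paths through $\Gamma(k;i,j)$ have the same length, which is
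at least $L^k$. There are at most $(n(L+4))^k\le Q^{45k/4}$ edges. The
\emph{position} $t(v)$ of a vertex is the length of a left-to-right path from
the left terminal to $v$.

\begin{remark}[Purpose of the leads]
Without leads, about $n^k$ vertices would lie within graph distance $k$ of a
terminal. The index $i$ counts how many long links have been opened in
succession near a left end. The lead postpones the next one by about $L^{2i}$
steps, at the cost of a single extra piece in the strand.
\end{remark}

\subsection{Embedding in the cubic lattice}

The \emph{stretch} of a map from a graph to $\Z^3$ is the largest distance
between the images of adjacent vertices.

\begin{lemma}[Bounded stretch]\label{lem:embed}
There is $\rho=\rho(Q)$ such that every $\Gamma(k;0,0)$, $k\ge1$, has an
injective map $v\mapsto(t(v),z(v))\in\Z\times\{0,\dots,A^{k+1}\}^2$ of stretch
at most $\rho$, with $z=0$ at both terminals.
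\end{lemma}

\begin{proof}
\emph{Step 1 (profiles).} For integers $i,r\ge0$ let
\[
 G_i(r):=\max\bigl\{\min(A^5r^{9/10},A^{2i+1}),\ A^{4-i}r^{9/10}\bigr\}.
\]
This is nondecreasing in $r$, and $G_0(r)=A^4r^{9/10}$. We have
\begin{align}
 &G_i(r)\ge Ar^{3/5},\label{eq:Ga}\\
 &G_i(r)\ge A\min\bigl(G_0(r),A^{2i}\bigr),\label{eq:Gb}\\
 &G_i(r+L^{2i})\ge A\,G_{i+1}(r),\label{eq:Gc}\\
 &G_i(r)\le A^5r,\qquad G_i(r+1)-G_i(r)\le A^5(r+1)^{-1/10}.\label{eq:Gd}
\end{align}
To check these, note that $(L^{2i})^{3/10}=A^i$. For~\eqref{eq:Ga}, use the
first entry of the maximum if $r\le L^{2i}$ and the second otherwise. The
right side of~\eqref{eq:Gb} is the first entry. In~\eqref{eq:Gc}, the number
$\max(A^{2i+4},A^{4-i}r^{9/10})$ lies between the two sides.
For~\eqref{eq:Gd}, observe that $G_i(0)=0$ and that $G_i$ is an
$A^5$-Lipschitz function of $r^{9/10}$.

\emph{Step 2 (amplitudes).} Suppose a link $\Lambda$ of type $(k';i,j)$
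occupies the positions $[t_-,t_+]$. For integers $t$ in this interval put
\[
 g_\Lambda(t):=\min\bigl\{A^{k'},\ G_i(t-t_-),\ G_j(t_+-t)\bigr\}.
\]
It vanishes at $t_\pm$ and is at least $A$ in between. We claim that for every
sublink $\Lambda'$ of $\Lambda$ and every position $t$ of $\Lambda'$,
\begin{equation}\label{eq:ratio}
 g_\Lambda(t)\ge A\,g_{\Lambda'}(t).
\end{equation}
Since $Ag_{\Lambda'}\le A^{k'}$, by symmetry it is enough to show
$G_i(t-t_-)\ge Ag_{\Lambda'}(t)$. If $t-t_-\ge L^{k'-1}$, then
$G_i(t-t_-)\ge A^{k'}$ by~\eqref{eq:Ga}. Otherwise $\Lambda'$ is the left lead
or the piece $\Gamma(k'-1;i+1,0)$. For the lead,
$g_{\Lambda'}(t)\le\min(A^{2i},G_0(t-t_-))$, and~\eqref{eq:Gb} applies. In the
other case the lead is shorter than $L^{k'-1}$. Its level is therefore $2i$,
its length is at least $L^{2i}$, and~\eqref{eq:Gc} applies.

\emph{Step 3 (the map).} Label the $n=A^2$ strands of each link by
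$\{0,\dots,A-1\}^2$. Let $w_\Lambda(v)$ be the label of the strand containing
$v$, and set, with the floor taken coordinatewise,
\[
 z(v):=\Bigl\lfloor\sum_{\Lambda:\ v\text{ interior to }\Lambda}
 w_\Lambda(v)\,g_\Lambda(t(v))\Bigr\rfloor .
\]
By~\eqref{eq:ratio}, both coordinates lie in $[0,A^{k+1}]$.

All strands of a link are built alike. Two distinct vertices with the same
position therefore have the same sequence of amplitudes $g_1,\dots,g_p$,
listed from the outermost link inward, and different sequences of labels.
Suppose the labels first differ at index $m$. By~\eqref{eq:ratio},
$(A-1)g_r\le g_{r-1}-g_r$. In some coordinate the two sums thus differ by at
least
\[
 g_m-(A-1)\sum_{r>m}g_r\ge g_p\ge1 .
\]
Hence the map is injective.

\emph{Step 4 (stretch).} Take an edge between positions $t$ and $t+1$, and let
$\Lambda_1\subset\Lambda_2\subset\cdots$ be the links that contain it. At both
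endpoints, the sum defining $z$ can be taken over these links with the same
labels, because amplitudes vanish at terminals. Let $r_m$ be the distance from
$[t,t+1]$ to the nearer end of $\Lambda_m$. One endpoint of the edge is
interior to $\Lambda_1$. There~\eqref{eq:ratio} and~\eqref{eq:Gd} give
$A^m\le g_{\Lambda_m}\le A^5(r_m+1)$. By~\eqref{eq:Gd} again, each coordinate
of $z$ changes along the edge by at most
\[
 1+\sum_{m}A^6(r_m+1)^{-1/10}\le1+A^6\sum_{m\ge1}A^{-(m-5)/10}=:\rho .\qedhere
\]
\end{proof}

The next lemma turns a map of bounded stretch into a subset of the lattice.
Its proof is in Appendix~\ref{app:routing}.

\begin{lemma}[Routing]\label{lem:routing}
Let $\mathcal H$ be a finite graph with all degrees in $\{1,2,3\}$. Let
$\phi:\mathcal H\to\Z^3$ have stretch at most $\rho$ and at most $\omega$
preimages per point. Then some subdivision of $\mathcal H$, in which every
edge becomes a path of length between $2$ and $C(\rho,\omega)$, is an induced
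subgraph of $\Z^3$. In it, any two vertices $v,v'$ of $\mathcal H$ are at
distance at least $|\phi(v)-\phi(v')|$.
\end{lemma}

Let $\mathcal G$ be a bipartite multigraph with $N$ left and $N$ right
vertices and all degrees in $\{1,2,3\}$. Its \emph{level-$k$ network} is
obtained in two steps. First replace each edge by a copy of $\Gamma(k;0,0)$.
Then, in every link, with terminals $a_0$ and $b_0$, add two paths
$a_0a_1\cdots a_n$ and $b_0b_1\cdots b_n$, and reattach the $w$-th strand to
$a_w$ and $b_w$. We call these paths the \emph{combs} of the link. The network
has degree at most three, and each terminal of a link has exactly one
neighbour in that link.

\begin{proposition}[Lattice realization]\label{prop:realize}
If $k\ge1$ and $N\le Q^{2k}$, a subdivision of the level-$k$ network of
$\mathcal G$, with paths of length between $2$ and $C(Q)$, is an induced
subgraph $V$ of $\Z^3$. Left and right vertices of $\mathcal G$ are at distance
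at least $L^k$, and $|V|\le C(Q)\,N\,Q^{45k/4}$.
\end{proposition}

\begin{proof}
Let $T\ge L^k$ be the length of $\Gamma(k;0,0)$, and number each side of
$\mathcal G$ by $1,\dots,N$. In a copy joining the left vertex $m$ to the right
vertex $m'$, send $v$ to
\[
 \Bigl(t,\ z(v)+\bigl\lfloor4A^{k+1}\bigl((1-t/T)\,m,\ (t/T)\,m'\bigr)\bigr\rfloor\Bigr),
 \qquad t=t(v).
\]
This is consistent at shared terminals. Since $4A^{k+1}N\le4AT$, the stretch
is at most $\rho+4A+1$. For $t\le T/2$, copies with different $m$ have disjoint
images; for $t\ge T/2$, copies with different $m'$ do. Each point thus has at
most three preimages. Send every comb to the image of its terminal. A vertex
is a terminal of at most three links, so Lemma~\ref{lem:routing} applies with
$\omega=3(3n+1)$. There are as many comb edges as gates, which gives the bound
on $|V|$.
\end{proof}

\subsection{The external field}

From now on, links, strands and combs mean their subdivided copies in $V$.
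Every lattice edge in $V$ carries the coupling $\beta$. The \emph{own spins} of
a link are its interior spins that are not interior to a sublink. Its
\emph{own edges} are those that lie in no sublink. Both numbers are at most a
constant $C_0=C_0(Q)$. The own spins consist of the two combs, without the
terminals, and of one chain in each strand.

Each link $\Lambda$ contributes three terms to the field. We define them by
induction on the level.

\begin{enumerate}
\item \emph{Gate fields.} Let $a'_w$ be the neighbour of $a_w$ in the $w$-th
strand. Add $\beta$ at $a_w$ and $-\beta$ at $a'_w$. Together with the coupling
on that edge, this gives the factor
\begin{equation}\label{eq:gate}
 \exp\bigl(-2\beta\,x_{a'_w}(1-x_{a_w})\bigr).
\end{equation}
Do the same at the right end of the strand.

\item \emph{Rarity fields.} Add $\log\lambda$ at each $a'_w$.

\item \emph{Balancing fields.} Let $Z^\circ(\xi,\zeta)$ be the partition
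function of $\Lambda$ with terminal values $\xi,\zeta$. It includes the edges
of $\Lambda$, the fields in 1 and 2, and all fields contributed by links
strictly inside $\Lambda$. Add fields $h,h'$ at the left and right terminals,
where
\[
 h+h'=\log\frac{Z^\circ(0,0)}{Z^\circ(1,1)},\qquad
 h-h'=\log\frac{Z^\circ(0,1)}{Z^\circ(1,0)} .
\]
\end{enumerate}
With the balancing fields included, summing over the interior of $\Lambda$
leaves a constant multiple of
\begin{equation}\label{eq:effective}
 e^{-K_\Lambda\one\{\xi\ne\zeta\}},\qquad
 K_\Lambda:=\frac12\log\frac{Z^\circ(0,0)\,Z^\circ(1,1)}{Z^\circ(0,1)\,Z^\circ(1,0)} .
\end{equation}
A terminal has one neighbour in $\Lambda$, so flipping it changes $Z^\circ$ by
a factor between $e^{-\beta}$ and $e^\beta$. Hence $|h|,|h'|\le2\beta$ and
$K_\Lambda\le\beta$. A site receives at most three balancing fields, one gate
field and one rarity field. For $\beta\ge|\log\lambda|$ the total satisfies
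$|h_v|\le8\beta$.

%==========================================================
\section{Coupling strength and information analysis}\label{sec:analysis}
%==========================================================

Given its terminals, the interior of a link is independent of the rest of the
system. We prove two estimates for it, both uniform in the level.

\subsection{Links are strong}

\begin{proposition}[Transmission]\label{prop:strong}
If $\beta$ is large enough in terms of $Q$, every link $\Lambda$ has the
following properties.
\begin{enumerate}
\item[(i)] $K_\Lambda\ge K$.
\item[(ii)] Given the comb spins, the strands are independent. In each strand,
the probability that some own spin of $\Lambda$ equals $1$ is at most
$2\lambda$.
\item[(iii)] Given terminal values $(0,0)$, all own spins equal $0$ with
probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on the level; links of level $1$ have no sublinks. Sum over
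the interiors of the sublinks and drop the resulting constant.
By~\eqref{eq:effective}, the own spins in a strand form a chain with bond
factors $e^{-K_e\one\{x\ne x'\}}$. At most $L+2$ bonds come from sublinks and
have $K_e\ge K$. At most $C_0$ others have $K_e=\beta$. The only remaining
factors are the two gate factors~\eqref{eq:gate} and $\lambda^{x_{a'_w}}$, and
each is at most $1$.

Fix the values $\xi',\zeta'$ at $a_w,b_w$. The all-zero chain has weight $1$,
and the all-one chain has weight $\lambda e^{-2\beta(2-\xi'-\zeta')}$. The
nonconstant chains have total weight at most
\[
 2\Bigl(\prod_e(1+e^{-K_e})-1\Bigr)\le4(L+2)e^{-K}
\]
when $\beta$ is large. For large $\beta$, the total weight $Z_w$ of the strand
therefore satisfies
\begin{equation}\label{eq:strandsum}
 1+\lambda\xi'\zeta'\le Z_w(\xi',\zeta')\le1+\lambda\xi'\zeta'+\delta,
 \qquad\delta:=5Le^{-K}=5Q^{-15}.
\end{equation}
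Since $\delta\le\lambda$, this proves (ii).

Now fix the terminal values $\xi,\zeta$. The comb configurations in which some
comb spin differs from its terminal contribute at most
$3^n\bigl((1+e^{-\beta})^{C_0}-1\bigr)$ to $Z^\circ(\xi,\zeta)$. For large
$\beta$ this is at most $1/2$. Also $(1+\delta)^n\le3/2$.
By~\eqref{eq:strandsum},
\[
 1\le Z^\circ(\xi,\zeta)\le2\quad\text{if }\xi\zeta=0,\qquad
 Z^\circ(1,1)\ge(1+\lambda)^n\ge e^{3K}.
\]
Thus $e^{2K_\Lambda}\ge e^{3K}/4\ge e^{2K}$, which is (i). The probability in
(iii) is $1/Z^\circ(0,0)\ge1/2$. None of the conditions on $\beta$ involves
the level.
\end{proof}

We fix such a $\beta$, with $\beta\ge|\log\lambda|$, for the rest of the main
text.

\subsection{Links are hidden}

Let $P^\Lambda_{\xi\zeta}$ be the law of the observations at all interior
sites of $\Lambda$, given terminal values $\xi,\zeta$. Changing these values
alters at most two edge factors. Any two of the four conditional laws of the
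interior spins therefore have ratio at most $e^{4\beta}$, and so
\begin{equation}\label{eq:crude}
 P^\Lambda_{\xi\zeta}\le e^{4\beta}P^\Lambda_{\xi'\zeta'} .
\end{equation}
Write $\chi^2(P\Vert P')=\int(\dd P/\dd P'-1)^2\,\dd P'$. This is convex in
$P$ and does not increase under a Markov kernel, and $1+\chi^2$ is
multiplicative over products.

\begin{proposition}[Uniform information bound]\label{prop:hidden}
Let $C_1:=2C_0e^{4\beta}$. For every channel with $(L+2)C_1\kappa\le1$, every
link $\Lambda$ and all $\xi,\zeta$,
\[
 \chi^2\bigl(P^\Lambda_{\xi\zeta}\,\Vert\,P^\Lambda_{00}\bigr)\le C_1\kappa .
\]
\end{proposition}

\begin{proof}
The case $\kappa=0$ is trivial. Otherwise write
$q_x=(1-\kappa)q_*+\kappa q'_x$, where $(1-\kappa)q_*=\min(q_0,q_1)$. The
observation can be generated from a masked one by replacing a blank with a
draw from $q_*$ and a revealed value $x$ with a draw from $q'_x$. It is
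therefore enough to treat masking. Put $E=C_1\kappa$, and assume the bound for
all sublinks of $\Lambda$.

\emph{Step 1 (own spins).} The set of revealed own spins is part of the
observation, and its law does not depend on $\xi,\zeta$. So $\chi^2$ is the
average of its conditional values given this set. The set is nonempty with
probability at most $C_0\kappa$. The bound~\eqref{eq:crude} also holds given
the set, so each conditional value is at most $e^{4\beta}$. Hence
\begin{equation}\label{eq:split}
 \chi^2\bigl(P^\Lambda_{\xi\zeta}\,\Vert\,P^\Lambda_{00}\bigr)
 \le\tfrac12E+\chi^2\bigl(P'_{\xi\zeta}\,\Vert\,P'_{00}\bigr),
\end{equation}
where $P'_{\xi\zeta}$ is the joint law of the observations interior to the
sublinks. At level $1$ the last term is zero.

\emph{Step 2 (one strand).} Let $\Pi_w$ be the product of the laws
$P^{\Lambda'}_{00}$ over the sublinks $\Lambda'$ in strand $w$. Given the own
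spins of $\Lambda$, the sublinks are independent. By the induction hypothesis,
the joint law of their observations in strand $w$ has divergence at most
$(1+E)^{L+2}-1\le3LE$ from $\Pi_w$. It equals $\Pi_w$ if all own spins in the
strand are $0$.

Now condition only on the comb spins. By Proposition~\ref{prop:strong}(ii) and
convexity, the law for strand $w$ is $(1-p)\Pi_w+p\Pi'_w$, where
$p\le2\lambda$ and $\chi^2(\Pi'_w\Vert\Pi_w)\le3LE$. Its divergence from
$\Pi_w$ is
\[
 p^2\chi^2(\Pi'_w\Vert\Pi_w)\le12\lambda^2LE .
\]

\emph{Step 3 (all strands).} Let $\Pi=\bigotimes_w\Pi_w$. Multiply over the
$n$ conditionally independent strands, and then average over the comb spins.
This gives, for all $\xi,\zeta$,
\[
 \chi^2(P'_{\xi\zeta}\Vert\Pi)\le(1+12\lambda^2LE)^n-1\le24\,n\lambda^2LE .
\]
By Proposition~\ref{prop:strong}(iii), $P'_{00}\ge\Pi/2$. Therefore
\[
 \chi^2(P'_{\xi\zeta}\Vert P'_{00})
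 \le2\int\Bigl(\frac{\dd P'_{\xi\zeta}}{\dd\Pi}-\frac{\dd P'_{00}}{\dd\Pi}\Bigr)^2\dd\Pi
 \le192\,n\lambda^2LE\le\tfrac12E,
\]
by~\eqref{eq:Qlarge}. Together with~\eqref{eq:split}, this closes the
induction.
\end{proof}

%==========================================================
\section{Lower bounds for local score models}\label{sec:score}
%==========================================================

A single link suffices for Theorem~\ref{thm:main}. Its terminals are almost
always equal, and the observations of its interior leave their common value
undecided.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k\ge1$ be the least integer with $L^k\ge R$. Apply
Proposition~\ref{prop:realize} to a single edge, with endpoints $a$ and $b$.
Then $|V|\le C(Q)(L^k)^{9/4}\le CR^{9/4}$. Choose $\kappa_0\le1/5$ so that
Proposition~\ref{prop:hidden} applies and $\sqrt{C_1\kappa_0/2}\le0.005$.

Write $Y^\circ=Y_{V\setminus\{a,b\}}$, and let $(p_{\xi\zeta})$ be the law of
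$(X_a,X_b)$ given $Y^\circ$. By~\eqref{eq:effective} and
Proposition~\ref{prop:strong}(i), the prior law of this pair gives mass at
least $0.45$ to each of $(0,0)$ and $(1,1)$. The mutual information between
the pair and $Y^\circ$ is at most the largest relative entropy of a law
$P_{\xi\zeta}$ with respect to $P_{00}$, hence at most $C_1\kappa$. By
Pinsker's inequality, the expected total variation distance between
$(p_{\xi\zeta})$ and the prior is at most $0.005$. With probability at least
$0.9$ we thus have $p_{00},p_{11}\ge0.4$, and then
\[
 D:=\Cov(X_a,X_b\mid Y^\circ)=p_{00}p_{11}-p_{01}p_{10}\ge0.16-0.01 .
\]
This is~\eqref{eq:main}. It gives $\E D^2\ge0.02$.

Let $\varphi=\one\{q_1>q_0\}$ and $\mathcal F=\sigma(Y^\circ,Y_a)$. Since
$\int\varphi\,(q_1-q_0)=\kappa$,
\[
 \Cov\bigl(m_a(Y),\varphi(Y_b)\mid\mathcal F\bigr)
 =\Cov\bigl(X_a,\varphi(Y_b)\mid\mathcal F\bigr)
 =\kappa\Cov(X_a,X_b\mid\mathcal F).
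\]
An indicator has variance at most $1/4$, so Cauchy--Schwarz gives
\[
 \Var(m_a\mid\mathcal F)\ge4\kappa^2\Cov(X_a,X_b\mid\mathcal F)^2 .
\]
Let $\bar q\le\max(q_0,q_1)$ be the density of $Y_a$ given $Y^\circ$. By
Bayes' rule, $\Cov(X_a,X_b\mid\mathcal F)=D\,q_0q_1/\bar q^{\,2}$, evaluated at
$Y_a$. For every function $\psi\ge0$ it follows that
\begin{equation}\label{eq:weighted}
 \E\bigl[\psi(Y_a)\Var(m_a\mid\mathcal F)\bigr]
 \ge4\kappa^2\,\E\Bigl[D^2\!\int\psi\,\frac{q_0^2q_1^2}{\bar q^{\,3}}\Bigr]
 \ge\frac{\kappa^2}{13}\int\psi\,\frac{\min(q_0,q_1)^2}{\max(q_0,q_1)} .
\end{equation}
The mean squared error of an $\mathcal F$-measurable approximation is at least
the expected conditional variance. For (a), take $\psi=1$; by Cauchy--Schwarz
the last integral is at least $(1-\kappa)^2/(1+\kappa)\ge1/2$. For (b),
use~\eqref{eq:score} and take $\psi=(\ell')^2$. The integral is positive
because $\ell$ is not constant.

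Finally, $\Cov(\varphi(Y_a),\varphi(Y_b)\mid Y^\circ)=\kappa^2D$. Given
$Y^\circ$, the law of $(Y_a,Y_b)$ is therefore at total variation distance at
least $\kappa^2|D|$ from the product of its marginals. Pinsker's inequality
gives $I(Y_a;Y_b\mid Y^\circ)\ge2\kappa^4\E D^2\ge\kappa^4/25$.
\end{proof}

\begin{remark}[Receptive field and Markov length]
Every score network whose receptive field has radius $r<R$ has a total squared
error bounded below by the constant in (b). Since $|V|\le CR^{9/4}$, its error
per pixel is at least a constant times $R^{-9/4}$. An exponential locality
bound for this class thus fails even after averaging over pixels. By (c) and
the chain rule,
\[
 I\bigl(Y_a;Y_{V\setminus B_r(a)}\mid Y_{B_r(a)\setminus\{a\}}\bigr)\ge\kappa^4/25
 \qquad\text{for all }r<R .
\]
The Markov length of~\cite{Hu2025} is therefore unbounded on this family at
every noise level with $0<\kappa\le\kappa_0$, and not only at an isolated
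transition.
\end{remark}

\begin{remark}[Full cubes]
The domain can be a full cube if the field need not be bounded. Enclose $V$ in
a cube, let the field tend to $-\infty$ outside $V$, and add $\beta$ to $h_v$
for each neighbour of $v\in V$ among the new sites. The prior converges in
total variation to $\mu$ extended by zeros. The estimates leading
to~\eqref{eq:main} are stable under this limit, uniformly in the channel, once
$\kappa_0$ is halved. Parts (a)--(c) were deduced from~\eqref{eq:main}.
\end{remark}

%==========================================================
\section{A further application: posterior sampling}\label{sec:gibbs}
%==========================================================

The Gibbs sampler of Geman and Geman~\cite{Geman1984} is the classical way to
draw $X$ given $Y$, and hence to estimate the denoiser. Hidden links let us
place an expander inside $\Z^3$ so that its bottleneck survives the
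observation.

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $N=Q^{2k}$. By~\cite{MSS2018} there is a $3$-regular bipartite multigraph
$\mathcal G$ with $N$ vertices on each side and second adjacency eigenvalue at
most $2\sqrt2$. It is connected, and every partition of its vertices into two
sets of size $N$ cuts at least $(3-2\sqrt2)N/2\ge N/12$ edges. Realize its
level-$k$ network by Proposition~\ref{prop:realize}. Then $|V|\le C(Q)N^7$.

Divide the observations into $5N$ blocks: one for each vertex of $\mathcal G$,
and one for the interior of each of the $3N$ outermost links. Given the spins
at the vertices of $\mathcal G$, the blocks are independent. The posterior law
of these spins is proportional to
\[
 w(\xi)=\exp\Bigl(-\sum_{e=vv'\in\mathcal G}K_e\one\{\xi_v\ne\xi_{v'}\}\Bigr)
 \prod_{\text{blocks }B}\mathcal L_B(\xi),\qquad K\le K_e\le\beta .
\]
Here $\mathcal L_B$ is the likelihood of block $B$. It depends on one or two
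spins, and we normalize it to have maximum $1$. Call $B$ \emph{bad} if
$\min\mathcal L_B<e^{-1}$.

By Proposition~\ref{prop:hidden}, any two of the possible laws of a block are
within total variation distance $\theta=\sqrt{C_1\kappa}$. For two such laws
$P,P'$, the event that their densities differ by a factor greater than $e$ has
$P$-probability at most
\[
 \frac{\theta}{1-e^{-1}}+\frac{\theta}{e-1}\le3\theta .
\]
Under the true law of the block it has probability at most $4\theta$. There
are at most six pairs, so a block is bad with conditional probability at most
$24\theta$. Decrease $\kappa_0$ so that $24\theta\le1/(40\beta)$. By
Hoeffding's inequality, with probability at least $1-e^{-c'N}$ there are at
most $N/(4\beta)$ bad blocks, where $c'>0$ is a constant. Assume that this
event occurs.

For $i\in\{0,1\}$ define $\xi^i$ as follows. At a vertex whose own block is
bad, it takes the value that maximizes the likelihood of that block. At every
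other vertex it equals $i$. In $-\log w(\xi^i)$, a good block costs at most
$1$. A bad link costs at most $4\beta$, by~\eqref{eq:crude}. A bad vertex costs
at most $3\beta$, through its three couplings. Hence
\[
 w(\xi^0),\ w(\xi^1)\ge e^{-6N}.
\]
Let $|\xi|$ be the number of ones in $\xi$. Then $|\xi^0|<N<|\xi^1|$, while
\[
 \sum_{|\xi|=N}w(\xi)\le4^Ne^{-KN/12}\le e^{-7N}.
\]

Let $\pi$ be the full posterior. One of the events $\{|\xi|<N\}$ and
$\{|\xi|>N\}$, call it $\mathcal S$, has $\pi(\mathcal S)\le1/2$. A single-site
update can leave $\mathcal S$ only by entering $\{|\xi|=N\}$. The stationary
flow out of $\mathcal S$ is therefore at most
$\pi(|\xi|=N)\le e^{-N}\pi(\mathcal S)$. The bottleneck
inequality~\cite[Theorem~7.4]{LevinPeres2017} bounds the mixing time below by
$\pi(\mathcal S)$ divided by four times this flow, and so by $e^N/4$. Since
$N\ge(|V|/C(Q))^{1/7}$ and $k$ is arbitrary, the theorem follows.
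\end{proof}

%==========================================================
\section{Conclusion}\label{sec:conclusion}
%==========================================================

Whether ferromagnetic data have a uniformly local denoiser at every fixed
noise level depends on the dimension of the pixel lattice. It holds in the
plane. In three dimensions there is room for many rarely used parallel paths,
and they can carry a correlation of order one over any distance without
revealing it to a weak observer. No pixelwise forward drift removes the
effect, since only the signal $\kappa$ of the channel enters the information
bound.

Two questions remain. We do not know whether a translation-invariant
attractive interaction can produce the same behaviour. Also,
Theorem~\ref{thm:slow} concerns one Markov chain from a worst-case start, and
it leaves open whether another algorithm samples these posteriors efficiently
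on typical data.

\appendix

%==========================================================
\section{Proof of Lemma~\ref{lem:routing}}\label{app:routing}
%==========================================================

Replace $\phi(v)$ by $\omega\phi(v)+(o_v,0,0)$, with offsets $0\le o_v<\omega$
chosen to make the map injective. Distances do not decrease, and the stretch
stays bounded. The \emph{box} of an edge $vv'$ is the smallest axis-parallel
box containing $\phi(v)$ and $\phi(v')$. Each box meets a bounded number of
others. We can therefore colour the edges with colours $1,\dots,S-1$, where
$S=S(\rho,\omega)$, so that edges whose boxes meet have different colours.

Let $vv'$ have colour $c$, and call $S\phi(v)+(c,0,0)$ its \emph{port} at $v$.
Route the edge from this port to $S\phi(v)+(c,c,0)$ and then to
$S\phi(v)+(c,c,c)$. Continue by three axis-parallel segments to
$S\phi(v')+(c,c,c)$, and descend in the same way to the port at $v'$. Erase
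any loops.

Modulo $S$, each point of this route either has at least two coordinates equal
to $c$ or has the form $(c,*,0)$. Routes of different colours are therefore
disjoint. Routes of the same colour are disjoint because their boxes are.

Join the ports at $v$ by the straight segment between the extreme ones. All
points of this segment have the form $(*,0,0)$ modulo $S$, so it meets the
routes only at ports. Segments of different vertices are disjoint. Identify
$v$ with its middle port, or with any of its ports if it has fewer than three.
This gives a subdivision of $\mathcal H$ inside $\Z^3$, with paths of bounded
length. Distinct vertices $v,v'$ lie at distance at least
$S|\phi(v)-\phi(v')|-(S-1)\ge|\phi(v)-\phi(v')|$.

Finally, double all coordinates and insert the midpoints of the edges used.
Two midpoints are never adjacent, nor are two doubled points. A midpoint is
adjacent to no doubled point except the two ends of its edge. The resulting
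subgraph is thus induced.\qed

%==========================================================
\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}
%==========================================================

The proof compares a boundary cost with information gained in the bulk, in the
spirit of~\cite{AizenmanWehr1990}. Its first step is a version of the
supermartingale argument of~\cite{AEGP2026}. We use the FKG inequality and
monotonicity in the boundary condition. Both hold for posteriors, since
observations only change single-site weights.

We may assume $R\ge4$. Let $m=\lfloor R/2\rfloor$ and $W=B_{2m}(v)$. For
$0\le r\le2m+1$ let $\Sigma_r$ be the set of sites of $V$ at distance $2m+1-r$
from $v$. Then $|\Sigma_r|\le M:=24m$. Put $J=\max(1,2\beta)$. A site of
$\Sigma_r$ has at most one neighbour in the later shells. Hence:
\begin{itemize}
\item[$(*)$] If two configurations on $\Sigma_r$ differ at $p$ sites, the
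conditional laws of the spins in the later shells have ratio at most $e^{Jp}$.
\end{itemize}

Condition on $X$ outside $W$. For $U\subset W$, let $\nu_U$ be the posterior
on $W$ given $Y_U$. Let $\nu^+_U$ and $\nu^-_U$ be the posteriors computed from
the same data with the all-one and the all-zero boundary condition. Both
$m_v(Y)$ and $\E[X_v\mid Y_{B_R(v)}]$ lie between $\nu^-_W(x_v)$ and
$\nu^+_W(x_v)$. By symmetry, it is enough to bound $\E\Delta_v(W)$, where
\[
 \Delta_i(U):=\nu^+_U(x_i)-\nu_U(x_i)\ge0 .
\]

\emph{Step 1 ($\E\Delta_i(U)$ is nonincreasing in $U$).} Add a site $j$ to $U$.
By FKG, $\nu^+_{U\cup j}(x_i)$ is a nondecreasing function of the likelihood
ratio $q_1(Y_j)/q_0(Y_j)$. Its mean under $q_1$ is thus at least its mean under
$q_0$. If $X_j$ were $1$ with probability $\nu^+_U(x_j)$, its expectation would
be $\nu^+_U(x_i)$. The true probability $\nu_U(x_j)$ is no larger, so the true
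conditional expectation is at most $\nu^+_U(x_i)$. The term $\nu_U(x_i)$ is a
martingale in $U$, and the claim follows.

\emph{Step 2 (few disagreements per shell).} Order $W$ shell by shell, from
the outside in. Let $U_j$ be the set of sites before $j$, and put
$n_r=\sum_{j\in\Sigma_r}\E\Delta_j(U_j)$. Consider the law of the observations
in the shells after $\Sigma_r$, given those in $\Sigma_1,\dots,\Sigma_r$. Let
$D_r$ be the expected relative entropy of this law with respect to its
counterpart for the all-one boundary condition.

By $(*)$, $D_0\le JM$. For $r\ge1$, couple the two posteriors on $\Sigma_r$
monotonically. By Step~1 the expected number of disagreements is at most
$n_r$. Convexity of relative entropy and $(*)$ then give $D_r\le Jn_r$.

The two predictive laws of $Y_j$ are at total variation distance
$\kappa\Delta_j(U_j)$. The chain rule, Pinsker's inequality and Cauchy--Schwarz
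give $D_{r-1}-D_r\ge\kappa^2n_r^2/M$. With $z_r=D_r/(JM)\le1$ and
$\gamma=\kappa^2/J\le1$, this reads
\[
 z_{r-1}-z_r\ge\gamma(n_r/M)^2\ge\gamma z_r^2 .
\]
While $z_r>0$ we obtain $1/z_r\ge1/z_{r-1}+\gamma/2$, so
$z_m\le2/(\gamma m)$. Sum the first inequality over $m<r\le2m$ and apply
Cauchy--Schwarz to get $\sum_{m<r\le2m}n_r\le\sqrt2M/\gamma$. By Step~1,
\begin{equation}\label{eq:few}
 \E\,\Theta\le34\,m/\gamma,\qquad
 \Theta:=\sum_{m<r\le2m}\ \sum_{j\in\Sigma_r}\Delta_j(W).
\end{equation}

\emph{Step 3 (few disagreements die out).} Fix $Y_W$, and couple $\nu_W$ and
$\nu^+_W$ shell by shell. At each step the two conditional laws are
stochastically ordered. Couple their common part identically. The remainders
are still ordered, so they can be coupled monotonically. Let $N_r$ be the
number of disagreements in $\Sigma_r$. By $(*)$, given the past, $N_{r+1}=0$
with probability at least $e^{-JN_r}$. In particular, zero is absorbing. The
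coupling is monotone, so $\sum_{m<r\le2m}N_r$ has mean $\Theta$.

Let $p=(\log m)/(2J)$. If the two spins at $v$ differ, then either $N_r>p$ for
at least half of the indices $m<r\le2m$, or the disagreement survives at least
$m/2$ steps that start with $N_r\le p$. Hence
\[
 \Delta_v(W)\le\frac{2\Theta}{mp}+\bigl(1-m^{-1/2}\bigr)^{m/2}.
\]
By~\eqref{eq:few},
$\E\Delta_v(W)\le136J^2/(\kappa^2\log m)+e^{-\sqrt m/2}$, which proves the
proposition.\qed

\end{document}
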